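\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ber}{\operatorname{Ber}}

\title{Bandit Learning to Rank under Equal Treatment:\\ Minimax Regret and the Smoothness of the Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In equal-treatment online learning to rank, one list of $K$ out of $M$ items must serve $N$ user types, each with its own unknown position-based click model. The objective is the population average of a utility $f$ of the types' click rates. Zhou et al.\ (2023) proved regret bounds of order $NMK\sqrt t\ln t/\min\mu_{i,j}$ and $N^2MK\sqrt{t\ln t}/\Delta_\Gamma$, where $\mu_{i,j}$ are the arm means and $\Delta_\Gamma$ is the optimality gap. We improve on these bounds in three ways.
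i) For every Lipschitz $f$, we give an anytime policy with regret
\[
\tilde{\cO}\Big(\sqrt{\min\{N,K\}\,Mt}+t\,\omega\big(\sqrt{NM/t}\big)\Big),
\]
where $\omega$ is the second-order modulus of smoothness of $f$. For smooth utilities, the leading term stops growing with $N$ once $N\ge K$.
ii) On every instance with $\Delta_\Gamma>0$, the same policy has polylogarithmic regret.
iii) For each increasing bi-Lipschitz $f$, with arm means ranging over an interval inside $(0,1)$, we prove a lower bound that matches up to logarithmic factors whenever $N\le K$ or $t\ge N^2M/K$. For each non-polynomial such $f$, the bounds (capped at $t$) match at all horizons up to a further factor $N^{o(1)}$.
\end{abstract}

\section{Introduction}

Online learning to rank (ONL2R) asks a recommender system to find a good ordered list from the clicks that its own lists receive. In the position-based click model, the chance of a click is the product of a position preference and an item's attractiveness. Both factors vary between groups of users. A system may therefore personalize its list, or it may be required to show the same list to everyone.

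Zhou et al.~\cite{zhou} formulated both options as multi-armed bandit (MAB) problems with $N$ user types, $M$ arms and $K$ positions. Under equal treatment, a list is scored by a collective utility function (CUF), which averages a utility $f$ of each type's click rate. For bi-Lipschitz $f$, their Theorems~3 and~4 bound the regret of GreedyRank by $\cO(NMK\sqrt t\ln t/\min\mu_{i,j})$ and that of UCBRank by $\cO(N^2MK\sqrt{t\ln t}/\Delta_\Gamma)$. Both denominators can be arbitrarily small, and no lower bound was given.

There are three obstacles to finding the optimal rate. First, the best common list is not sorted by any one type's preferences, so pairwise comparisons of arms do not identify it. The product structure of the click model has to be exploited inside an arbitrary set of candidate lists. Second, separate confidence intervals for the $N$ types add up to a factor $\sqrt N$. Avoiding it requires the errors of different types to cancel, for up to $M^K$ lists at once. Third, a nonlinear $f$ turns noise into bias, which does not cancel, and one has to decide how much of this bias is unavoidable.

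This paper addresses these obstacles. With $d=\min\{N,K\}$, our results are as follows (see also Table~\ref{tab}).
\begin{itemize}
\item We propose an anytime policy, DesignRank, with regret $\tilde\cO(\sqrt{dMt}+t\,\omega(\sqrt{NM/t}))$ for every Lipschitz utility (Theorem~\ref{thm:upper}). This is always $\tilde\cO(\sqrt{NMt})$, and it is $\tilde\cO(\sqrt{dMt}+NM)$ when $f''$ is bounded. The same policy has regret $\tilde\cO(NM/\Delta_\Gamma)$.
\item We prove lower bounds for each individual bi-Lipschitz utility (Theorem~\ref{thm:lower}). They show that $\omega$ determines how the minimax regret depends on the number of types. Corollary~\ref{cor:rate} states exactly where the bounds match.
\item As a by-product, we obtain regret $\tilde\cO(\sum_i\sqrt{\lambda_iMt})$ for personalized treatment, where $\lambda_i$ are the arrival rates (Corollary~\ref{cor:pers}).
\end{itemize}

\begin{table}[h]
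\centering\small
\begin{tabular}{lll}
\toprule
Method & Utility & Regret\\
\midrule
GreedyRank \cite{zhou} & bi-Lipschitz & $NMK\sqrt t/\min\mu_{i,j}$\\
UCBRank \cite{zhou} & bi-Lipschitz & $N^2MK\sqrt t/\Delta_\Gamma$\\
Generic semi-bandit bounds \cite{wang,liu} & increasing, Lipschitz & $\sqrt{NMKt}$ at best\\
\midrule
DesignRank & Lipschitz & $\sqrt{NMt}$\\
DesignRank & $f'$ H\"older of order $s-1\in(0,1)$ & $\sqrt{dMt}+(NM)^{s/2}t^{1-s/2}$\\
DesignRank & Nash, means bounded below & $\sqrt{dMt}+NM$\\
DesignRank & utilitarian & $\sqrt{dMt}$\\
\bottomrule
\end{tabular}
\caption{Equal-treatment regret, omitting logarithms and constants that depend on $f$.}
\label{tab}
\end{table}

\section{Related Work}

Three lines of work are relevant to our results and methods.

\textbf{1) Position-Based ONL2R:}
For a single user type, known position preferences were studied in \cite{lagree}, and asymptotic regret with unknown preferences in \cite{komiyama}. Gap-free bounds include $\tilde\cO(\sqrt{K^3Mt})$ for TopRank \cite{toprank} and $\cO(K\sqrt{Mt})$ in \cite{czl}; these models allow $K$ clicks per round. In a multinomial logit model with one click per round, \cite{cdlz} recently obtained $\tilde\cO(\sqrt{Mt})$ with known position effects and $\tilde\cO(\sqrt{KMt})$ with unknown ones. None of these works considers a common list for several types. The closest work is \cite{zhou}, whose model we use.

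\textbf{2) Combinatorial and Fairness-Aware MAB:}
Equal treatment is a semi-bandit with $NMK$ probabilistically triggered base arms \cite{wang,liu}. Gap-free guarantees in that literature scale at best with the square root of the number of base arms. For affine $f$ the types can be merged into $MK$ base arms, so we do not regard the upper bound $\sqrt{MKt}$ for that special case as new. For nonlinear $f$ the types cannot be merged. Multi-agent bandits with welfare objectives \cite{hossain,jones,zhang} differ from our problem in that every agent's reward is observed in every round, and there are no positions.

\textbf{3) Estimation Techniques:}
Phased elimination with an optimal design is standard \cite{book}. Estimating an entry of an additive matrix by alternating sums along a flow comes from Chen, Xi and Yu \cite{cxy}, who also treat rank-one matrices under a given sampling pattern. Our packing lemma uses greedy spanners \cite{althofer}, peeled repeatedly as in \cite{koutis}. Bounding plug-in bias by a second-order modulus follows \cite{jiao}, and our supermartingale is a variant of the one in \cite{delyon}. Lower bounds from moment-matching priors go back to \cite{lns,cailow}; see \cite{vinayak} for populations of Bernoulli parameters. The passage from polynomial approximation to $\omega$ is the classical telescoping proof of inverse theorems \cite{devore}. What we add are exploration designs that make these estimators accurate on an arbitrary set of rankings, and the resulting regret characterization.

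\section{System model and problem formulation}

\textbf{1) System Setup:}
There are $N\ge1$ types, $M\ge2$ arms and $K\le M$ positions. Fix $0\le a<b\le1$. An instance consists of arrival rates $\lambda_i>0$ with $\sum_i\lambda_i=1$, position preferences $\rho_{i,k}\ge0$ with $\sum_k\rho_{i,k}=1$, and arm means $\mu_{i,j}\in[a,b]$. The instance is unknown. The choice $[a,b]=[0,1]$ gives the full model of \cite{zhou}. A \emph{cell} is a pair $e=(k,j)\in[K]\times[M]$. A \emph{ranking} $\sigma$ is a set of $K$ cells with distinct positions and distinct arms.

\textbf{2) Agent-User Interaction Protocol:}
In round $t$ the learner displays a ranking $\sigma_t$. A user of type $i$ arrives with probability $\lambda_i$, examines one position $k$ drawn from $\rho_{i,\cdot}$, and clicks the arm $j$ placed there with probability $\mu_{i,j}$. The learner sees the type and the clicked cell, if there is one. Without a click, the examined position stays hidden.

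\emph{Equal treatment} means that $\sigma_t$ may depend on past feedback and on internal randomness, but not on the current user's type. Both equal-treatment policies of \cite{zhou} have this form.

\textbf{3) Regret Modeling:}
Type $i$ has click rate $u_i(\sigma)=\sum_{(k,j)\in\sigma}\rho_{i,k}\mu_{i,j}\in[a,b]$. For a known $L$-Lipschitz utility $f:[a,b]\to\mathbb R$, the CUF and the regret are
\[
\Gamma(\sigma)=\sum_{i}\lambda_if(u_i(\sigma)),\qquad R(t)=\sum_{s=1}^t\big(\Gamma(\sigma^*)-\Gamma(\sigma_s)\big),
\]
where $\sigma^*$ maximizes $\Gamma$. The utilitarian CUF has $f(u)=u$, and the Nash CUF has $f=\ln$ with $a>0$. Let $\Delta_\Gamma=\Gamma(\sigma^*)-\max_{\sigma\ne\sigma^*}\Gamma(\sigma)$. The minimax regret $R^*(t)$ is the infimum over equal-treatment policies of the supremum of $\E[R(t)]$ over instances. Under \emph{personalized treatment}, $\sigma_t$ may depend on the current type $i$, and the round's regret is $\max_\sigma u_i(\sigma)-u_i(\sigma_t)$.

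We normalize $f(a)=0$, so that $|f|\le L$. Each round costs at most $L$. The second-order modulus of smoothness is
\[
\omega(\delta)=\sup\big\{|f(u+z)-2f(u)+f(u-z)|:\ 0\le z\le\delta,\ u\pm z\in[a,b]\big\}.
\]
It satisfies $\omega(\delta)\le2L\delta$, and $\omega(\delta)\le\|f''\|_\infty\delta^2$ for twice differentiable $f$. The standard inequality $\omega(m\delta)\le m^2\omega(\delta)$ for integers $m\ge1$ \cite[Ch.~2]{devore} gives
\begin{equation}\label{eq:mono}
n\,\omega\big(\sqrt{NM/n}\big)\le4t\,\omega\big(\sqrt{NM/t}\big)\qquad(1\le n\le t).
\end{equation}

\section{Policy design and analysis}

Section~\ref{sec:prelim} constructs two CUF estimators, one for $N\le K$ and one for $N>K$. Section~\ref{sec:policy} builds the policy from them, and Section~\ref{sec:regret} states the regret bounds. Full proofs are in the supplementary material.

\subsection{Preliminaries}\label{sec:prelim}

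\textbf{1) Notations and Phases:}
For $e=(k,j)$ let $p_{i,e}=\lambda_i\rho_{i,k}\mu_{i,j}$. Then $\sum_i\sum_{e\in\sigma}p_{i,e}\le1$ for every ranking. For a set $\cA$ of rankings, $\conv(\cA)$ is the convex hull of their indicator vectors. A \emph{design} $x\in\conv(\cA)$ is played by drawing a random ranking from $\cA$ that contains each cell $e$ with probability $x_e$. Given a horizon parameter $T$ and a phase index $q\ge0$, put
\[
\ell=\lceil10\ln(2NMT)\rceil,\quad n=4^qdM,\quad \eta=2^{-q}=\sqrt{dM/n},\quad \delta=\sqrt{NM/n},\quad h=\ell d/\eta .
\]
A \emph{phase} on $\cA$ has three stages.
\begin{itemize}
\item \emph{Arrival stage.} Play any ranking in $\cA$ for $n$ rounds. Let $\hat\lambda_i$ be the observed frequency of type $i$.
\item \emph{Pilot stage.} For each $s\in[M]$, play $\{(k,1+((k+s)\bmod M)):k\in[K]\}$ for $h$ rounds, so that each cell is displayed $h$ times. Let $S^0_{i,e}$ count the clicks of type $i$ on $e$.
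\item \emph{Main stage.} Play the design $x$ specified below for $n$ independent rounds. Let $S_{i,e}$ count the clicks of type $i$ on $e$.
\end{itemize}

\textbf{2) Path Estimator ($N\le K$):}
Fix a type $i$, and let $A_k=\sum_jS^0_{i,(k,j)}$ and $B_j=\sum_kS^0_{i,(k,j)}$. Call a position or an arm \emph{heavy} if its count is at least $12\ell$. A cell is heavy if its position and its arm are heavy, and \emph{light} otherwise. Group the heavy positions by $\lfloor\log_2A_k\rfloor$ and the heavy arms by $\lfloor\log_2B_j\rfloor$. A \emph{block} is the complete bipartite graph between one position group and one arm group, so its edges are cells. Put $W_{(k,j)}=A_kB_j$.

For a heavy cell $e=(k,j)$, consider weights $\phi(P)\ge0$ on the simple paths $P$ from $k$ to $j$ in its block that have at most $\ell$ edges. Let $m_{i,e}(x)$ be the maximum of $\sum_P\phi(P)$ subject to $\sum_{P\ni e'}\phi(P)\le x_{e'}$ for all $e'$. Set $z_{i,e}(x)=1/(1+nm_{i,e}(x))$ for heavy cells and $z_{i,e}(x)=0$ for light cells. The design is
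\begin{equation}\label{eq:design1}
x\in\arg\min_{x'\in\conv(\cA)}\ \max_{\sigma\in\cA}\ \sum_i\sum_{e\in\sigma}z_{i,e}(x').
\end{equation}
If $e$ is light or $m_{i,e}(x)<1/n$, put $\hat p_{i,e}=0$. Otherwise take optimal weights $\phi$ and put
\begin{equation}\label{eq:path}
\hat p_{i,e}=\frac{W_e}{m_{i,e}(x)}\sum_{P=(e_1,e_2,\dots):\,\phi(P)>0}\phi(P)\sum_s(-1)^{s-1}\frac{S_{i,e_s}}{n\,x_{e_s}W_{e_s}}.
\end{equation}
The point is that $p_{i,e}/W_e$ is nearly a position term plus an arm term, so the alternating sum nearly telescopes. With $\Pi$ the projection onto $[a,b]$, define
\[
\hat\Gamma(\sigma)=\sum_{i:\hat\lambda_i>0}\hat\lambda_i\,f\Big(\Pi\Big(\sum_{e\in\sigma}\hat p_{i,e}/\hat\lambda_i\Big)\Big).
\]
In the next two lemmas, $C_0\ge1$ is a universal constant, $\cA$ is any fixed nonempty set of rankings, and the phase length $2n+hM$ is at most $T$.

\begin{lemma}\label{lem:path}
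If $N\le K$, then with probability at least $1-T^{-2}$, all $\sigma\in\cA$ satisfy $|\hat\Gamma(\sigma)-\Gamma(\sigma)|\le C_0L\ell^2\eta$.
\end{lemma}

\textbf{3) Pooled Estimator ($N>K$):}
Define
\[
\gamma_i=1+\frac1{N(\hat\lambda_i+\ell/n)+\eta},\qquad w_e=\frac1K+\frac1h\sum_i\gamma_iS^0_{i,e}.
\]
The design $x$ maximizes $\sum_ew_e\ln x_e$ over $\conv(\cA)$, where the sum runs over the cells used by some ranking in $\cA$. The first term of $\gamma_i$ serves to control the variance, and the second to control the bias.

Split $[a,b]$ into $\lceil(b-a)/\delta\rceil$ equal intervals. Let $g$ be the piecewise linear interpolant of $f$ on this grid, extended to $\mathbb R$ by continuing its first and last pieces. Fix $\sigma\in\cA$. In round $s$ of the main stage, let $Z_s=1/x_e$ if a cell $e\in\sigma$ is clicked, and $Z_s=0$ otherwise. Let $n_i$ be the number of these rounds with type $i$, and let $\hat u_i$ be the average of $Z_s$ over them. Define
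\[
\hat\Gamma(\sigma)=\sum_{i:n_i>0}\frac{n_i}{n}\,g(\hat u_i).
\]
The averages $\hat u_i$ are not projected onto $[a,b]$, since this would create bias even for affine $f$.

\begin{lemma}\label{lem:pool}
If $N>K$, then with probability at least $1-T^{-2}$, all $\sigma\in\cA$ satisfy $|\hat\Gamma(\sigma)-\Gamma(\sigma)|\le C_0\ell\,(L\eta+\omega(\delta))$.
\end{lemma}

\subsection{MAB policy design for equal treatment}\label{sec:policy}

DesignRank, shown in Algorithm~\ref{alg}, discards rankings phase by phase. It restarts with a squared horizon parameter, which makes it anytime.

\begin{algorithm}[h]
\caption{The DesignRank Policy.}\label{alg}
\small
\begin{algorithmic}[1]
\For{epoch $s=0,1,2,\dots$}
\State $T\gets(2NM)^{2^s}$, \ $\cA\gets$ all rankings, \ $q\gets0$. The epoch is cut off after exactly $T$ rounds.
\While{$|\cA|>1$}
\State Run phase $q$ on $\cA$ and compute $\hat\Gamma$ as in Section~\ref{sec:prelim}
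\State $\varepsilon_q\gets C_0(L\ell^2\eta+\ell\,\omega(\delta))$
\State $\cA\gets\{\sigma\in\cA:\hat\Gamma(\sigma)\ge\max_{\sigma'\in\cA}\hat\Gamma(\sigma')-2\varepsilon_q\}$, \ $q\gets q+1$
\EndWhile
\State Play the remaining ranking until the epoch ends
\EndFor
\end{algorithmic}
\end{algorithm}

The policy enumerates up to $M^K$ rankings, as does the exact search in \cite{zhou}. Our results concern regret, and we make no claim of computational efficiency.

\subsection{Regret analysis}\label{sec:regret}

Throughout, $\Lambda=\ln(2NMt)$.

\begin{theorem}[Equal treatment with DesignRank]\label{thm:upper}
There is a universal constant $C$ such that, for every $L$-Lipschitz $f$, every instance and every $t\ge1$,
\[
\E[R(t)]\le C\Lambda^2\Big(L\sqrt{dMt}+t\,\omega\big(\sqrt{NM/t}\big)\Big).
\]
If $\Delta_\Gamma>0$, then also $\E[R(t)]\le CL^2NM\Lambda^4/\Delta_\Gamma$.
\end{theorem}

\begin{proof}[Proof Sketch]
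By Lemmas~\ref{lem:path} and~\ref{lem:pool}, $\sigma^*$ is never discarded, and the survivors of phase $q$ have gap at most $4\varepsilon_q$. The pilot stage leaves $\cA$, but it lasts only $\ell\eta n$ rounds. Summing over phases and epochs gives both bounds.
\end{proof}

\begin{corollary}[Personalized treatment]\label{cor:pers}
Run one copy of DesignRank per type, each with $N=1$ and $f(u)=u$. The expected personalized regret is at most $C\ln^2(2Mt)\sum_i\sqrt{\lambda_iMt}$ for every $t$.
\end{corollary}

The lower bounds use the bi-Lipschitz condition of \cite{zhou}, imposed on the range of the click rates.

\begin{assumption}\label{ass}
We have $0<a<b<1$, and $(v-u)/L\le f(v)-f(u)\le L(v-u)$ whenever $a\le u\le v\le b$.
\end{assumption}

For a closed interval $J\subseteq[a,b]$, let $E_r(J)$ be the uniform distance on $J$ from $f$ to the polynomials of degree at most $r$.

\begin{theorem}[Lower bounds for each utility]\label{thm:lower}
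Under Assumption~\ref{ass}, there is $C=C(a,b,L)$ such that for all $N,M,K,t$:
\begin{itemize}
\item[(a)] $\min\{t,\sqrt{dMt}\}\le CR^*(t)$;
\item[(b)] $t\,\omega(\sqrt{NM/t})\le C\Lambda^6R^*(t)+C\Lambda^4\min\{t,NM\}$;
\item[(c)] $E_r([a,b])\min\{t,NM\}\le CN^{2/(r+1)}\sqrt\Lambda\,R^*(t)$ for every integer $r\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), different types examine different positions, which embeds order $d$ bandit problems in one list. For (b) and (c), each arm's means across types are drawn from one of two priors on an interval $J$. The priors have equal low-order moments but different expected utility. This bounds $E_r(J)$ in terms of $R^*(t)$. Telescoping over dyadic intervals then bounds $\omega$.
\end{proof}

\begin{corollary}[Minimax rate]\label{cor:rate}
Under Assumption~\ref{ass}, let $\Phi(t)=\min\{t,\sqrt{dMt}+t\,\omega(\sqrt{NM/t})\}$. Then $R^*(t)\le C\Lambda^2\Phi(t)$ with $C=C(a,b,L)$, and the following hold.
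\begin{itemize}
\item[(i)] If $N\le K$, or $t\ge N^2M/K$, or $f$ is affine, then $R^*(t)\ge\Phi(t)/(C\Lambda^6)$.
\item[(ii)] If $f$ is not a polynomial (for example, $f=\ln$), then for every $\epsilon>0$ there is $c_{f,\epsilon}>0$ such that $R^*(t)\ge c_{f,\epsilon}N^{-\epsilon}\Phi(t)/\Lambda^6$ for all $N,M,K,t$.
\item[(iii)] Fix $1\le s<2$. For the concave utility $f(u)=u-\frac14|u-\frac{a+b}2|^s$ and all $N,M,K,t$,
\[
R^*(t)=\tilde\Theta\Big(\min\Big\{t,\ \sqrt{dMt}+(NM)^{s/2}t^{1-s/2}\Big\}\Big).
\]
\end{itemize}
\end{corollary}

For $N>K$ and long horizons, the Nash CUF is thus as easy to learn as the utilitarian CUF, with regret $\tilde\Theta(\sqrt{KMt})$. A single kink ($s=1$) raises the regret to $\tilde\Theta(\sqrt{NMt})$.

\section{Conclusion}

The regret of equal-treatment ranking consists of a term $\sqrt{\min\{N,K\}Mt}$ and a term set by the second-order smoothness of the utility. Apart from logarithms, our bounds can differ under Assumption~\ref{ass} only when $N>K$ and $t<N^2M/K$, and then by at most an additive $\tilde\cO(NM)$. We have not determined the exact rate in that range, notably for nonlinear polynomial utilities. It also remains open to attain these rates with few calls to an offline optimization oracle.

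\newpage
\noindent{\bf\LARGE Supplementary Material}
\bigskip

\noindent The letter $C$ denotes a constant that may change from line to line. It is universal in Sections~\ref{app:path}--\ref{app:upper}, and may depend on $a,b,L$ afterwards. In Sections~\ref{app:path} and~\ref{app:pool} we rescale $f$ so that $L=1$.

\begin{proposition}[Bernstein's inequality]\label{prop}
Let $X=\sum_sX_s$ be a sum of independent variables with $|X_s|\le B$ and $\sum_s\E X_s^2\le v$. With probability at least $1-2e^{-\ell}$,
\[
|X-\E X|\le\sqrt{2v\ell}+2B\ell.
\]
If all $X_s\ge0$, one may take $v=B\,\E X$. Then $|X-\E X|\le\frac12\E X+3B\ell$, so that $X\le2\E X+3B\ell$ and $\E X\le2X+6B\ell$.
\end{proposition}

Each of the next two proofs applies Proposition~\ref{prop} at most $4NM^2$ times, conditionally on the earlier stages of the phase. The second proof excludes one more event, of probability at most $2Me^{-\ell}$. Since $e^{-\ell}\le(2NMT)^{-10}$, the total failure probability is below $T^{-2}$. We work outside these failure events.

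\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

We first show that, under any design, a typical displayed cell is supported by many short paths.

\begin{lemma}\label{lem:pack}
For every design $x$ and every block of type $i$ with $v$ vertices, $\sum_{e}x_ez_{i,e}(x)\le6v\ell/n$, where the sum runs over the edges of the block.
\end{lemma}

\begin{proof}
We claim that every edge set $F$ of the block has a subset of at most $2v$ edges, called a spanner, that joins the endpoints of each edge of $F$ by a path of at most $\ell$ edges. Scan $F$, and keep an edge exactly when the edges kept so far contain no such path for it. The kept graph has no cycle of length at most $\ell$. Suppose it had more than $2v$ edges. Repeatedly deleting vertices of degree at most two would leave a nonempty graph of minimum degree at least three. Put $s=\lceil\log_2v\rceil$. From a vertex of that graph there are more than $2^s\ge v$ non-backtracking walks of length $s$, so two of them end at the same vertex. This gives a cycle of length at most $2s\le2\lceil\log_2(2M)\rceil\le\ell$, a contradiction.

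Next fix $\tau>0$, and let $F$ be the set of edges with $x_e>0$ and $m_{i,e}(x)\le\tau$. We show that
\begin{equation}\label{eq:pack}
\sum_{e\in F}x_e\le2v\tau.
\end{equation}
Assume $F\neq\emptyset$ and give each $e\in F$ the residual capacity $x_e$. At step $s$, take a spanner $F_s$ of the edges with positive residual. Let $\tau_s$ be the smallest residual in $F_s$, and subtract it from every edge of $F_s$. Each step exhausts an edge, so the process ends. An edge $e$ that is still positive at the start of the last step has a path of at most $\ell$ edges in every $F_s$. Giving these paths the weights $\tau_s$ respects the capacities $x$, so $\sum_s\tau_s\le m_{i,e}(x)\le\tau$. Thus $\sum_{e\in F}x_e=\sum_s\tau_s|F_s|\le2v\tau$.

Finally, $m_{i,e}(x)\le1$, because the capacities at a position sum to one. By \eqref{eq:pack}, the edges with $nm_{i,e}\le1$ contribute at most $2v/n$ to the sum in the lemma. Those with $2^{s-1}<nm_{i,e}\le2^s$ contribute at most $4v/n$, and only $1\le s\le\lceil\log_2n\rceil\le\ell$ can occur.
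\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Here $d=N$. Since $|\hat\Gamma-\Gamma|\le2$, we may assume $\ell\eta\le1$.

\emph{Step 1: the design.}
By linear programming duality, $m_{i,e}$ is a minimum of finitely many linear functions of $x$. Hence $z_{i,e}$ is convex and continuous. The pilot counts are at most $T$, so each type has at most $\ell$ position groups and at most $\ell$ arm groups. The vertex numbers of its blocks therefore sum to at most $2M\ell$. By the minimax theorem and Lemma~\ref{lem:pack}, with $x',y$ ranging over $\conv(\cA)$,
\[
\min_{x'}\max_y\sum_{i,e}y_ez_{i,e}(x')=\max_y\min_{x'}\sum_{i,e}y_ez_{i,e}(x')\le\max_y\sum_{i,e}y_ez_{i,e}(y)\le\frac{12NM\ell^2}{n}.
\]
Writing $z_{i,e}=z_{i,e}(x)$ for the design \eqref{eq:design1}, we obtain
\begin{equation}\label{eq:z}
\sum_i\sum_{e\in\sigma}z_{i,e}\le12\ell^2\eta^2\qquad(\sigma\in\cA).
\end{equation}

\emph{Step 2: the pilot counts.}
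Fix $i$. Let $\alpha_k=\E A_k$, $\beta_j=\E B_j$ and $H=\sum_k\alpha_k=\sum_j\beta_j$. If $H=0$, then $\hat p_{i,e}=p_{i,e}=0$ for all $e$. Otherwise $\alpha_k=\rho_{i,k}H$ and $\beta_j=h\lambda_i\mu_{i,j}$, so
\begin{equation}\label{eq:rank}
p_{i,(k,j)}=\frac{\alpha_k\beta_j}{hH}.
\end{equation}
By Proposition~\ref{prop}, a position that is not heavy has $\alpha_k\le30\ell$. A heavy position satisfies
\[
A_k/2\le\alpha_k\le5A_k/2,\qquad \alpha_k=A_k(1+\xi_k)\ \text{ with }\ |\xi_k|\le3\sqrt{\ell/A_k}.
\]
The same statements hold for arms, with $\beta_j=B_j(1+\zeta_j)$. Within a block, $W_e$ therefore varies by a factor of at most $4$, and $p_{i,e}$ by a factor of at most $100$. A ranking uses each position and each arm at most once, so \eqref{eq:rank} gives
\begin{equation}\label{eq:light}
\sum_{e\in\sigma\text{ light}}p_{i,e}\le60\ell/h.
\end{equation}

\emph{Step 3: the bias.}
Condition on the pilot stage. Let $e=(k,j)$ be heavy with $m=m_{i,e}(x)\ge1/n$. For each $e'=(k',j')$ in its block,
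\[
\E S_{i,e'}=nx_{e'}p_{i,e'},\qquad \frac{p_{i,e'}}{W_{e'}}=\frac{1+\xi_{k'}+\zeta_{j'}+\xi_{k'}\zeta_{j'}}{hH}.
\]
A path from $k$ to $j$ has odd length, and the alternating sum of $1+\xi_{k'}+\zeta_{j'}$ along it equals $1+\xi_k+\zeta_j$. Only the products $\xi_{k'}\zeta_{j'}$ cause an error. There are at most $\ell+1$ of them, including the one for $e$, and each has absolute value at most $18\ell/\sqrt{A_kB_j}$. Hence
\[
|\E\hat p_{i,e}-p_{i,e}|\le\frac{C\ell^2\sqrt{\alpha_k\beta_j}}{hH}.
\]
By Cauchy--Schwarz, $\sum_{(k,j)\in\sigma}\sqrt{\alpha_k\beta_j}\le H$. So these biases sum to at most $C\ell^2/h$ over any ranking.

\emph{Step 4: the noise.}
For the same $e$, write \eqref{eq:path} as $\sum_{e'}c_{e'}S_{i,e'}$, and let $\phi_{e'}=\sum_{P\ni e'}\phi(P)$. Then $\phi_{e'}\le x_{e'}$ and $\sum_{e'}\phi_{e'}\le\ell m$. On the edges with $\phi_{e'}>0$,
\[
|c_{e'}|\le\frac{4\phi_{e'}}{nmx_{e'}}\le\frac4{nm},\qquad\text{so}\qquad n\sum_{e'}c_{e'}^2x_{e'}p_{i,e'}\le\frac{C\ell p_{i,e}}{nm}.
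\]
Each round has at most one click, so Proposition~\ref{prop} applies with these two bounds. Using $1/(nm)\le2z_{i,e}$, it gives
\[
|\hat p_{i,e}-\E\hat p_{i,e}|\le C\ell\big(\sqrt{p_{i,e}z_{i,e}}+z_{i,e}\big).
\]
A heavy cell with $m_{i,e}(x)<1/n$ has error $p_{i,e}\le1\le2z_{i,e}$.

\emph{Step 5: summation.}
Combine \eqref{eq:z}, \eqref{eq:light} and Steps 3 and 4. Cauchy--Schwarz, $\sum_i\sum_{e\in\sigma}p_{i,e}\le1$ and $h=\ell N/\eta$ give, for all $\sigma\in\cA$,
\[
\sum_i\sum_{e\in\sigma}|\hat p_{i,e}-p_{i,e}|\le\frac{CN\ell^2}{h}+C\ell(\ell\eta+\ell^2\eta^2)\le C\ell^2\eta.
\]
Proposition~\ref{prop} also gives $\sum_i|\hat\lambda_i-\lambda_i|\le\sqrt{2N\ell/n}+2N\ell/n\le C\ell\eta$. Put $\hat v_i=\sum_{e\in\sigma}\hat p_{i,e}$. Since $f\circ\Pi$ is $1$-Lipschitz and $|f|\le1$, type $i$ contributes at most
\[
|\hat v_i-\hat\lambda_iu_i(\sigma)|+|\hat\lambda_i-\lambda_i|\le|\hat v_i-\lambda_iu_i(\sigma)|+2|\hat\lambda_i-\lambda_i|
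\]
to $|\hat\Gamma(\sigma)-\Gamma(\sigma)|$, also when $\hat\lambda_i=0$. Since $\lambda_iu_i(\sigma)=\sum_{e\in\sigma}p_{i,e}$, summing over $i$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:pool}}\label{app:pool}

\begin{proof}
Here $d=K$. Call type $i$ \emph{frequent} if $\lambda_i\ge\ell/n+\eta/N$, and \emph{rare} otherwise. The rare types have total arrival rate at most $\ell\delta^2+\eta$.

\emph{Step 1: the design.}
Proposition~\ref{prop} gives $\lambda_i\le6(\hat\lambda_i+\ell/n)$ and $\hat\lambda_i\le2\lambda_i+3\ell/n$. Therefore
\[
1\le\gamma_i\le2/\eta,\qquad\sum_i\lambda_i\gamma_i\le7,\qquad 1/\lambda_i\le6N\gamma_i\ \text{ for frequent }i.
\]
Let $y_e=\sum_i\gamma_ip_{i,e}$, so that $\sum_ey_e\le7M$. Given the arrival stage, $w_e-1/K$ is an average of $h=\ell K/\eta$ independent variables in $[0,2/\eta]$ with mean $y_e$. Proposition~\ref{prop} yields $y_e\le12w_e$ and $w_e\le2y_e+7/K$. In particular, $\sum_ew_e\le21M$.

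The maximizer $x$ is positive on every cell used by $\cA$. First-order optimality in the direction of $\sigma\in\cA$ gives $\sum_{e\in\sigma}w_e/x_e\le\sum_ew_e\le21M$. With $\bar p_e=\sum_ip_{i,e}$ and $V_i=\sum_{e\in\sigma}p_{i,e}/(\lambda_ix_e)$, it follows that
\begin{equation}\label{eq:three}
\sum_{e\in\sigma}\frac1{x_e}\le CMK,\qquad\sum_{e\in\sigma}\frac{\bar p_e}{x_e}\le CM,\qquad\sum_{i\text{ frequent}}V_i\le CNM.
\end{equation}
From now on we condition on the first two stages, fix $\sigma\in\cA$, and write $u_i=u_i(\sigma)$. Given that round $s$ has type $i$, the variable $Z_s$ has mean $u_i$ and second moment $V_i$.

\emph{Step 2: the interpolant.}
Write $\omega=\omega(\delta)$. On a grid interval, $f-g$ vanishes at both ends. Let $u$ maximize $|f-g|$ on the interval, and let $z$ be its distance to the nearer end. The second difference of $f-g$ at $u$ with step $z$ equals that of $f$, and its absolute value is at least $|f(u)-g(u)|$. Hence $|f-g|\le\omega$ on $[a,b]$.

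Let $D(u,z)=g(u+z)-g(u)-g'(u)z$, where $g'$ is the right derivative. We claim that for all real $u,z$,
\begin{equation}\label{eq:rem}
|D(u,z)|\le\omega\,(1+8z^2/\delta^2),\qquad|D(u,z)|\le|z|\min\{2,\,4\omega/\delta^2\}.
\end{equation}
If $g$ has one piece, then $D=0$. Otherwise the mesh $\delta'$ lies in $[\delta/2,\delta]$, and the slope changes by at most $\omega/\delta'$ at each interior knot. At most $1+|z|/\delta'$ knots lie between $u$ and $u+z$. Thus $|D|\le\omega(|z|/\delta')(1+|z|/\delta')$, which implies the first bound. The second holds because $|g'|\le1$ and there are at most $1/\delta'$ interior knots in total.

\emph{Step 3: the bias.}
Terms with $n_i=0$ are read as zero. Conditioning on the sequence of types gives
\[
\E[n_i(\hat u_i-u_i)]=0,\qquad\E[n_i(\hat u_i-u_i)^2]\le V_i,\qquad\E[n_i|\hat u_i-u_i|]\le2n\lambda_i,
\]
where the last bound uses $\hat u_i\ge0$. By the first identity,
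\[
\E\hat\Gamma(\sigma)-\sum_i\lambda_ig(u_i)=\sum_i\E\Big[\frac{n_i}nD(u_i,\hat u_i-u_i)\Big].
\]
Apply the first bound of \eqref{eq:rem} to the frequent types. By \eqref{eq:three} and $n\delta^2=NM$, they contribute at most $C\omega$ in absolute value. By the second bound, the rare types contribute at most $2(\ell\delta^2+\eta)\min\{2,4\omega/\delta^2\}\le8\ell\omega+4\eta$. Together with $|f-g|\le\omega$, this gives
\begin{equation}\label{eq:bias}
|\E\hat\Gamma(\sigma)-\Gamma(\sigma)|\le C(\ell\omega+\eta).
\end{equation}

\emph{Step 4: concentration.}
Let $G=n\hat\Gamma(\sigma)$, and let $G^{(s)}$ be the same sum $\sum_in_ig(\hat u_i)$ computed without round $s$. Every affine piece $c_0+c_1u$ of $g$ has $|c_0|\le2$ and $|c_1|\le1$. On $m>0$, the function $(m,z)\mapsto mg(z/m)$ is continuous and piecewise of the form $c_0m+c_1z$. Also $|g(z)|\le2+|z|$, which covers the case where round $s$ is the only one of its type. Hence $|G-G^{(s)}|\le2+Z_s$.

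Let $\E_s$ denote expectation given the first $s$ rounds of the main stage, and put $X_s=\E_s[G-G^{(s)}]$. Then $|X_s|\le2+Z_s$. The rounds are independent, so $\E_sG^{(s)}=\E_{s-1}G^{(s)}$, and therefore
\[
G-\E G=\sum_{s=1}^n(X_s-\E_{s-1}X_s).
\]
Let $\psi(z)=\min\{z^2,|z|\}$. Then $e^{z-\psi(z)}\le1+z+\psi(z)$ for all real $z$. For $|z|\le1$ this follows from $e^z\le1+z+z^2$. For $|z|>1$ the left side is at most one and the right side is at least one. Consequently, for each real $\theta$,
\[
\E\exp\Big(\theta(G-\E G)-\sum_s\big(\psi(\theta X_s)+\E_{s-1}\psi(\theta X_s)\big)\Big)\le1.
\]
Take $\theta=\sqrt{K\ell/(nM)}$. Apply Markov's inequality for $\pm\theta$, and take a union bound over at most $M^K$ rankings. Except with probability $2M^Ke^{-K\ell}\le2Me^{-\ell}$, every $\sigma\in\cA$ satisfies
\[
\theta|G-\E G|\le K\ell+\sum_s\big(\psi(\theta X_s)+\E_{s-1}\psi(\theta X_s)\big).
\]
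Since $\psi(y+z)\le4\psi(y)+4\psi(z)$, we have $\psi(\theta X_s)\le16\theta^2+4\psi(\theta Z_s)$. By Proposition~\ref{prop}, every cell satisfies $S_e:=\sum_iS_{i,e}\le2nx_e\bar p_e+3\ell$. These $MK$ events do not depend on $\sigma$. Hence, by \eqref{eq:three},
\begin{align*}
\theta|G-\E G|&\le K\ell+32n\theta^2+4\sum_{e\in\sigma}(S_e+nx_e\bar p_e)\,\psi(\theta/x_e)\\
&\le K\ell+32n\theta^2+12n\theta^2\sum_{e\in\sigma}\frac{\bar p_e}{x_e}+12\ell\theta\sum_{e\in\sigma}\frac1{x_e}\\
&\le K\ell+Cn\theta^2M+C\ell\theta MK.
\end{align*}
Dividing by $n\theta$ gives $|\hat\Gamma(\sigma)-\E\hat\Gamma(\sigma)|\le C(\sqrt\ell\,\eta+\ell\eta^2)\le C\ell\eta$. Adding \eqref{eq:bias} proves the lemma.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:pers}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider first the initial $t\le T$ rounds of one epoch. In this proof, $n_q,\eta_q,\delta_q,h_q$ denote the parameters of phase $q$. Apply Lemma~\ref{lem:path} or~\ref{lem:pool} conditionally on the past. With probability at least $1-1/T$, every completed phase $q$ has estimation error at most $\varepsilon_q$. The complementary event adds at most $L$ to the expected regret. On the good event, $\sigma^*$ always survives, and each survivor of phase $q$ has gap at most $4\varepsilon_q$.

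Phase $0$ costs at most $L\min\{t,(2+\ell)dM\}\le CL\sqrt{\ell dMt}$. A phase $q+1$ that has started satisfies $n_q\le t$. Since $Mh_{q+1}=2\ell\eta_qn_q$, its cost is at most
\[
8n_{q+1}\varepsilon_q+LMh_{q+1}\le Cn_q\varepsilon_q\le CL\ell^2\sqrt{dMn_q}+C\ell\,n_q\omega(\delta_q).
\]
The first terms form a geometric series. There are at most $\ell$ indices with $n_q\le t$, and \eqref{eq:mono} applies to each second term. The expected regret is therefore at most
\begin{equation}\label{eq:epoch}
C\ell^2\Big(L\sqrt{dMt}+t\,\omega\big(\sqrt{NM/t}\big)\Big).
\end{equation}

Now suppose $\Delta_\Gamma>0$. From $\eta_q\le\delta_q$ and $\omega(\delta_q)\le2L\delta_q$ we get $\varepsilon_q\le CL\ell^2\sqrt{NM/n_q}$. Phase $q+1$ starts only if a ranking other than $\sigma^*$ survives phase $q$. This forces $\Delta_\Gamma\le4\varepsilon_q$, and hence $\sqrt{n_q}\le CL\ell^2\sqrt{NM}/\Delta_\Gamma$. The costs $Cn_q\varepsilon_q\le CL\ell^2\sqrt{NMn_q}$ thus sum to at most
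\begin{equation}\label{eq:epochgap}
CL^2\ell^4NM/\Delta_\Gamma.
\end{equation}
Since $\Delta_\Gamma\le L$, this bound also covers phase $0$ and the failure event.

Finally, let $t$ be the total time. Epoch $s$ has $\ell=\Theta(2^s\ln(2NM))$. If an epoch $s\ge1$ has started, then the previous epoch has length below $t$, so epoch $s$ has $T<t^2$. Over the epochs that have started, $\ell^2$ therefore sums to at most $C\Lambda^2$, and $\ell^4$ to at most $C\Lambda^4$. Summing \eqref{eq:epoch} with the help of \eqref{eq:mono} gives the first claim. Summing \eqref{eq:epochgap} gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pers}]
Condition on the arrival sequence, and let $t_i$ be the number of users of type $i$ up to time $t$. Theorem~\ref{thm:upper} with $d=1$ and $\omega=0$ bounds the regret of copy $i$ by $C\ln^2(2Mt)\sqrt{Mt_i}$. Jensen's inequality gives $\E\sqrt{t_i}\le\sqrt{\lambda_it}$.
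\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\kappa=\min_{u\in[a,b]}u(1-u)>0$. We bound the worst-case regret of an arbitrary equal-treatment policy from below by its average under a prior.

\begin{proof}[Proof of part (a)]
Let $d'=\min\{d,\lfloor M/2\rfloor\}\ge d/3$ and $m=M-d'+1\ge\max\{2,M/2\}$. Put
\[
\epsilon=\min\Big\{b-a,\sqrt{\kappa d'm/(8t)}\Big\}.
\]
Split the types into $d'$ nonempty groups, each with total arrival rate $1/d'$. Group $k$ examines only position $k$. Draw distinct arms $j_1,\dots,j_{d'}$ uniformly at random. For group $k$, arm $j_k$ has mean $a+\epsilon$, and all other arms have mean $a$. By Assumption~\ref{ass}, a ranking loses at least $\epsilon/(Ld')$ for each cell $(k,j_k)$ that it omits.

Fix $k$ and the special arms of the other groups. Then $j_k$ is uniform over $m$ candidates. Let $\PP_j$ be the law of the interaction when $j_k=j$, and $\PP_0$ the law when all means of group $k$ equal $a$. Let $T_j$ count the rounds up to $t$ that display $(k,j)$. The current type is independent of the current ranking, and $\mathrm{KL}(\Ber(a)\|\Ber(a+\epsilon))\le\epsilon^2/\kappa$. The chain rule thus gives $\mathrm{KL}(\PP_0\|\PP_j)\le\epsilon^2\E_0[T_j]/(\kappa d')$. By Pinsker's inequality, Jensen's inequality and $\sum_jT_j\le t$,
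\[
\frac1m\sum_j\E_j[T_j]\le\frac tm+t\sqrt{\frac{\epsilon^2t}{2\kappa d'm}}\le\frac{3t}4.
\]
Summing over $k$ gives $R^*(t)\ge\epsilon t/(4L)$, which proves (a).
\end{proof}

Parts (b) and (c) rest on the following lemma.

\begin{lemma}\label{lem:moment}
For every closed interval $J\subseteq[a,b]$ of length $|J|>0$ and every integer $r\ge1$,
\[
\min\{t,NM/|J|^2\}\,E_r(J)\le C(6N)^{2/(r+1)}\sqrt\Lambda\,R^*(t).
\]
\end{lemma}

\begin{proof}
Write $E=E_r(J)\le L$ and assume $E>0$. Put $\theta=(6N)^{-2/(r+1)}$ and $\tau=\kappa\theta\min\{t,NM/|J|^2\}$. It suffices to show that $\tau E\le C\sqrt\Lambda R^*(t)$. If $\tau<1$, this follows from part (a). Otherwise let $t'=\lfloor\tau\rfloor\in[\tau/2,t]$. We count only the regret of the first $t'$ rounds.

\emph{Step 1: the priors.}
By the Hahn--Banach and Riesz theorems, there is a signed measure on $J$ of total variation norm one that annihilates all polynomials of degree at most $r$ and integrates $f$ to $E$. Let $\nu_1$ and $\nu_0$ be twice its positive and negative parts. They are probability measures with equal moments up to order $r$, and $\int f\,d\nu_1-\int f\,d\nu_0=2E$.

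Let $\lambda_i=1/N$, and let every type examine only position $1$. We say that the arm in that position is pulled. Under $\PP_0$, all $\mu_{i,j}$ are drawn independently from $\nu_0$. Under $\PP_j$, the $N$ means of arm $j$ are drawn from $\nu_1$ instead. Since the policy cannot use the current type, we may generate in advance, for each arm, the sequence of (type, click) pairs returned by its successive pulls. These sequences are independent across arms.

\emph{Step 2: indistinguishability.}
Let $n=\lfloor3t'/(2M)\rfloor$. We claim that the laws of the first $n$ pairs of an arm under $\nu_0$ and under $\nu_1$ are within total variation distance $1/6$.

Let $c$ be the midpoint of $J$, and put $\chi(u)=(u-c)/\sqrt{c(1-c)}$. On $J$ we have $\chi^2\le\beta:=|J|^2/(4\kappa)$. The density of $\Ber(u)^{\otimes m}$ with respect to $\Ber(c)^{\otimes m}$ is $\prod_{l\le m}(1+\chi(u)\chi(Y_l))$. The products $\prod_{l\in S}\chi(Y_l)$, $S\subseteq[m]$, are orthonormal under $\Ber(c)^{\otimes m}$. After integration against $\nu_1-\nu_0$, the coefficient of $S$ vanishes if $|S|\le r$, and otherwise has absolute value at most $2\beta^{|S|/2}$. By Cauchy--Schwarz, the two mixtures are within total variation distance $(\sum_{s>r}\binom ms\beta^s)^{1/2}$.

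The $n$ types have the same law under both priors. Given them, the clicks of different types are independent. If type $i$ occurs $m_i$ times, then $\E\binom{m_i}s=\binom nsN^{-s}\le(n/N)^s/s!$. The choice of $\tau$ gives $n\beta/N\le\theta\le1$. By subadditivity over types and Jensen's inequality, the distance is at most
\[
N\Big(\sum_{s>r}\frac{\theta^s}{s!}\Big)^{1/2}\le N\theta^{(r+1)/2}=\frac16.
\]

\emph{Step 3: the regret.}
Let $T_j$ count the pulls of arm $j$ in $t'$ rounds. Choose $j$ with $\E_0[T_j]\le t'/M$. Markov's inequality gives $\PP_0(T_j\le n)\ge1/3$. This event depends on the sequence of arm $j$ only through its first $n$ pairs, so $\PP_j(T_j\le n)\ge1/6$. Since $n\le3t'/4$, we get $\E_j[t'-T_j]\ge t'/24$.

Under $\PP_j$, a ranking with arm $l$ in position $1$ has CUF
\[
\frac1N\sum_if(\mu_{i,l})=\int f\,d\nu_0+2E\,\mathbf 1\{l=j\}+\xi_l.
\]
Here $\xi_l$ is an average of $N$ independent centered variables, each confined to an interval of length $L|J|$. Hoeffding's lemma gives $\E_j\max_l\xi_l\le L|J|\sqrt{\ln M/(2N)}$. Comparing the policy with always pulling $j$, and using $t'|J|^2\le NM$, we obtain
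\[
R^*(t)\ge2E\,\E_j[t'-T_j]-t'\,\E_j\max_l\xi_l\ge\frac{t'E}{12}-L\sqrt{Mt\ln M}.
\]
Also $t'E\le Lt$. Hence $t'E\le12R^*(t)+12L\sqrt\Lambda\min\{t,\sqrt{Mt}\}$, which is at most $C\sqrt\Lambda R^*(t)$ by part (a).
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
Part (c) follows from Lemma~\ref{lem:moment} with $J=[a,b]$.

For (b), put $\delta=\sqrt{NM/t}$. If $2\delta\ge b-a$, then $t\le CNM$, and so $t\omega(\delta)\le2Lt\le C\min\{t,NM\}$. Assume now that $2\delta<b-a$, which implies $NM\le t$. Take $r=\lceil2\ln(6N)\rceil$. Then $r\le C\Lambda$ and $(6N)^{2/(r+1)}\le e$.

Fix $u$ and $0\le z\le\delta$ with $u\pm z\in[a,b]$. Choose nested intervals
\[
[u-z,u+z]\subseteq J_0\subseteq\dots\subseteq J_Q=[a,b],\qquad|J_q|=\min\{2^{q+1}\delta,\,b-a\},\qquad Q\le C\Lambda.
\]
Since $NM/|J_q|^2\le t$, Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:local}
NM\,E_r(J_q)/|J_q|^2\le C\sqrt\Lambda\,R^*(t)\qquad(0\le q\le Q).
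\end{equation}
Let $P_q$ be a best approximation to $f$ on $J_q$ of degree at most $r$, and let $\|\cdot\|_J$ denote the uniform norm on $J$. A.~A. Markov's inequality \cite[Ch.~4]{devore} states that $\|P'\|_J\le2r^2\|P\|_J/|J|$ for polynomials of degree at most $r$. We apply it twice to each term of $P_0=P_Q+\sum_{q<Q}(P_q-P_{q+1})$. Using $\|P_Q\|_{J_Q}\le2L$, this gives
\[
\|P_0''\|_{J_0}\le\frac{8Lr^4}{(b-a)^2}+4r^4\sum_{q<Q}\frac{E_r(J_q)+E_r(J_{q+1})}{|J_q|^2}.
\]
We have $|J_{q+1}|\le2|J_q|$, $t\delta^2=NM$ and $t=4NM/|J_0|^2$. Thus \eqref{eq:local} yields
\begin{align*}
t\,|f(u+z)-2f(u)+f(u-z)|&\le4tE_r(J_0)+NM\|P_0''\|_{J_0}\\
&\le Cr^4(Q+1)\sqrt\Lambda\,R^*(t)+Cr^4NM.
\end{align*}
Taking the supremum over $u$ and $z$ proves (b).
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $R(t)\le Lt$. By Theorem~\ref{thm:lower}(a) and (b),
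\begin{equation}\label{eq:final}
\Phi(t)\le C\Lambda^6R^*(t)+C\Lambda^4\min\{t,NM\}.
\end{equation}

(i) If $f$ is affine, then $\omega=0$ and Theorem~\ref{thm:lower}(a) suffices. If $N\le K$ or $t\ge N^2M/K$, then $\min\{t,NM\}\le\min\{t,\sqrt{dMt}\}\le CR^*(t)$, and \eqref{eq:final} gives the claim.

(ii) Choose $r$ with $2/(r+1)\le\epsilon$. Since $f$ is not a polynomial, $E_r([a,b])>0$. Insert Theorem~\ref{thm:lower}(c) into \eqref{eq:final}.

(iii) This $f$ has slopes in $[1/2,3/2]$, so it satisfies Assumption~\ref{ass} with $L=2$. Its modulus is $\omega(\delta)=\Theta(\min\{\delta,1\}^s)$. The upper estimate follows from the Lipschitz property if $s=1$, and from the H\"older continuity of $f'$ if $s>1$. The lower estimate follows from the second difference at $(a+b)/2$. Hence $\Phi(t)$ has the stated order.

By Bernstein's theorem \cite{bernstein}, if $s>0$ is not an even integer, then $r^s$ times the error of best degree-$r$ uniform approximation of $|x|^s$ on $[-1,1]$ converges to a positive limit. Thus $E_r([a,b])\ge cr^{-s}$ for all $r\ge1$, with $c=c(a,b,s)>0$. Theorem~\ref{thm:lower}(c) with $r=\lceil2\ln(6N)\rceil$ now gives $\min\{t,NM\}=\cO(\Lambda^{s+1/2}R^*(t))$. Inserting this into \eqref{eq:final} completes the proof.
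\end{proof}

\end{document}
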